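# Effect of the Arrival-Rate Distribution on the Stability of Wireless Networks with Clustered Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Clustered users load base stations unevenly, yet they have been reported to give a smaller unstable probability than uniformly placed users. We ask for which distributions of the per-user arrival rates clustering can reduce the fraction of unstable queues under random scheduling of active users. In a cell model with a common, fixed success probability, clustering never helps, at any density or scale of the rates, if and only if the distribution has a nonincreasing hazard rate. When the success probability is tied to the mean busy probability by a fixed-point equation, clustering never helps if and only if the distribution is exponential. Both results use an identity that we prove for the infinite static Poisson network of interacting queues, started empty. For exponential rates it says that the fraction of unstable queues equals the fraction of undelivered traffic. For that network we also compare the two user processes at high density with populous clusters. Uniform rates benefit from very wide and from very narrow clusters, while exponential rates suffer from very wide clusters.

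## I. Introduction

### A. Motivations

Cellular traffic is irregular in two ways. Users gather in hot spots, and different users generate packets at different rates. Wang et al. [1] put both features into one model. The users form a Poisson point process (PPP) or a Poisson cluster process (PCP), each user has a random arrival rate, and each base station (BS) serves a randomly chosen non-empty queue. Their main finding is that clustering lowers the unstable probability at high density, although it raises the variance of the load. They observe this for both exponential and uniform rates, which suggests that the rate distribution plays a minor role.

This leads to the following question: *for which distributions of the arrival rates can clustering reduce the fraction of unstable queues?* The distribution turns out to be decisive, and the two examples of [1] fall on opposite sides. In the mean-field version of the model, the exponential law is the only one for which the effect never occurs.

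### B. Related Works

The analysis of stability in static Poisson networks has relied on dominant and favorable systems, which give bounds [2], [3], and on fixed-point equations that treat the interferers as independent [1], [4]. The number of clustered users in a Poisson–Voronoi cell was studied in [5]. To our knowledge, no condition on the rate distribution for clustering to help has been given.

Testing a queue by saturating it goes back to [6], [7]. A sharp theory for finitely many coupled queues appears in [8]. The backward construction of Loynes [9], with a zero–one law for stability, was applied to an infinite homogeneous network in [10]. Our Theorem 1 carries these ideas to an infinite network in which stable and unstable queues coexist.

We also borrow from life testing. The relation between failures and cumulative hazard under independent censoring is classical, as are the total time on test for exponential samples [11] and the transform in Lemma 3 [12]. Equal sharing among backlogged queues is known to produce water-filling [13]. The concavity argument in Theorem 2 was suggested by scheduling under decreasing hazard rates [14] and by the submodularity of bandit values [15].

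### C. Contributions

- For the interacting network started empty, we prove that each queue has an exact stability threshold. We express the stable probability through the user throughput, at every load (Theorem 1).
- For cell models in which all users share one success probability, we determine all rate distributions with a density for which clustering never helps. They are those with nonincreasing hazard rate under fixed interference (Theorem 2), and the exponential laws under mean-field interference (Theorem 3).
- For the interacting network at high density, with populous clusters that are very wide or very narrow, we obtain the sign of the effect, outside a borderline case. It is determined by a second-order expansion of the rate distribution at zero (Theorem 4).

Section II gives the models and Section III the traffic statistics. Section IV contains the main results, Section V an example, and Section VI the conclusion.

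## II. System Model

### A. Network Structure

The BSs form a planar PPP. We normalize its intensity to one. The users are independent of the BSs, have intensity $\lambda_u$, and attach to the nearest BS. We compare two cases.

- **PPP:** the users form a homogeneous PPP.
- **PCP:** parents form a PPP of intensity $\lambda_p$. Each parent generates a PPP of users with intensity $\lambda_c$ in the disk of radius $r_c$ around it.

The mean cluster size is $n=\pi r_c^2\lambda_c$, and the mean number of disks covering a point is $\mu=\pi r_c^2\lambda_p$. Thus $\lambda_u=n\lambda_p=\mu\lambda_c$. The typical cell $V$ has its BS at the origin and has area $S$.

### B. Packet Arrival

The rates $\xi_i$ are i.i.d. and independent of the positions. They have a density on $(0,\infty)$ and distribution function $F$. In slot $t$, queue $i$ receives $A_i(t)$ packets, equal to $\lfloor\xi_i\rfloor$ plus an independent Bernoulli variable of mean $\xi_i-\lfloor\xi_i\rfloor$. For $\xi_i\le1$ this is the Bernoulli process of [1].

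The cumulative hazard is $H=-\ln(1-F)$. We call $F$ **DHR** if $H$ is finite and concave on $[0,\infty)$, that is, if the hazard rate is nonincreasing. Exponential laws are DHR and uniform laws are not.

### C. Channel and Scheduling

In each slot the users draw independent uniform priorities. Each BS serves its non-empty queue of highest priority, and is silent if it has none. The path loss exponent is $\alpha>2$, Rayleigh fading is independent over links and slots, and there is no noise. A packet departs if its signal-to-interference ratio (SIR) is at least $\theta>0$, and otherwise stays in the queue. If the set $\mathcal A$ of BSs is active, a user at $x$ served by $y$ succeeds with probability

$$p(x;\mathcal A)=\prod_{z\in\mathcal A\setminus\{y\}}\Big(1+\theta\frac{|x-y|^\alpha}{|x-z|^\alpha}\Big)^{-1}.\tag{1}$$

We write $p(x)>0$ for its value when all BSs are active.

Let $\sigma_i(t)$ indicate that user $i$ has priority over all other non-empty queues of its cell and has SIR at least $\theta$. Then

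$$Q_i(t+1)=(Q_i(t)-\sigma_i(t))^++A_i(t).\tag{2}$$

We call this system the **interacting network**.

**Definition 1.** Given the positions and rates, a queue is *stable* if its length is tight in time when the network starts empty. The unstable probability $\mathbf P_{\rm us}$ is the probability that the queue of the typical user is unstable. Clustering *helps* if it makes $\mathbf P_{\rm us}$ strictly smaller at the same user intensity.

Let $M$ be the mean number of stable queues in the typical cell. The exchange formula of Palm calculus [16] gives $M=\lambda_u(1-\mathbf P_{\rm us})$. Hence clustering helps exactly when it increases $M$.

We also study two **cell models** built from the approximations of [1]. A cell has $N$ users, with mean $\nu$, distributed as in [1, Lemmas 2 and 3]. In the PPP case $N$ is Poisson. In the PCP case $K\sim{\rm Poisson}(\nu/n)$ and, given $K$, $N\sim{\rm Poisson}(nK)$. The rates are $\varepsilon\xi_i$, where $\varepsilon>0$ sets the load. Every transmission succeeds independently with probability $c\in(0,1)$, and $\mathbf P_{\rm us}=1-M/\nu$.

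- **Fixed interference:** $c$ is given.
- **Mean-field interference:** with $\delta=2/\alpha$, $\kappa=\theta^\delta/{\rm sinc}(\delta)$ and $Z=\sum_{k\le N}\xi_k$, the value $c$ solves

$$c=\frac1{1+\kappa q},\qquad q=\mathbb E\min\{1,\varepsilon Z/c\}.\tag{3}$$

Equation (3) is the busy-probability fixed point of [1], averaged over the number of users and their rates. In a cell model, clustering *never helps* for $F$ if it helps for no choice of $\nu,n,\varepsilon$ and $c$ (respectively $\kappa>0$).

## III. Traffic Statistic

We first bound the frequency of very small cells.

**Lemma 1.** $\mathbb P\{S<x\}\le(8\pi x)^3$. Consequently $\mathbb ES^{-2}<\infty$ and $\mathbb Ee^{-tS}=O(t^{-3})$.

*Proof:* Let $z_1,z_2,z_3$ be the three nearest other BSs, at distances $d_1\le d_2\le d_3$. Choose a unit vector $e$ with $e\cdot z_1\le0$ and $e\cdot z_2\le0$. Choose a unit vector $e'\perp e$ with $e'\cdot z_1\le0$. The points $d_3e/2$ and $d_2e'/2$ lie in the convex set $V$, so $S\ge d_2d_3/8$.

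The variables $t_k=\pi d_k^2$, $k=2,3$, have joint density $t_2e^{-t_3}$ on $0<t_2<t_3$. Hence

$$\mathbb P\{t_2t_3<v^2\}\le\int_0^v t_2\,\frac{v^2}{t_2}\,dt_2=v^3.$$

Take $v=8\pi x$. The two consequences follow by integration. ∎

Throughout, an expression containing a negative power of a count is taken to be zero when the count is zero.

**Lemma 2.** Let $N=\sum_jn_j$ be the total size of a Poisson number of independent groups, and let $\nu=\mathbb EN$. Put $D=1$ if all $n_j=1$, and $D=n+1$ if $n_j\sim{\rm Poisson}(n)$. As $\nu\to\infty$ with $n$ and $k\ge1$ fixed,

$$\begin{aligned}&\nu^2\,\mathbb P\{N=0\}\to0,&&\nu^k\,\mathbb EN^{-k}\to1,\\&\nu^2(\mathbb EN^{-1}-\nu^{-1})\to D,&&\nu^2\,\mathbb E\Big[N^{-3}\sum_jn_j^2\Big]\to D.\end{aligned}$$

All four left-hand sides are bounded over $\nu>0$.

*Proof:* $N$ is at least the number of non-empty groups, which is Poisson with mean proportional to $\nu$. A Poisson variable $X$ of mean $t$ satisfies $\mathbb E[((X+1)\cdots(X+k))^{-1}]\le t^{-k}$. So $\nu/N$ has bounded moments, and by the law of large numbers it tends to one in every $L^k$. Also $\sum_jn_j^2/\nu\to D$ in $L^2$. This proves all the limits except the third.

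For the third, use

$$\nu^2(\mathbb EN^{-1}-\nu^{-1})=\mathbb E\Big[\frac{(N-\nu)^2}{\nu}\cdot\frac\nu N\Big]-2\nu\,\mathbb P\{N=0\}.$$

The variable $(N-\nu)^2/\nu$ has mean $D$ and stays bounded in $L^2$ as $\nu\to\infty$, so the right side tends to $D$. Boundedness for bounded $\nu$ is immediate. ∎

Next, define

$$\psi(x)=\mathbb E\min\{\xi,x\}=\int_0^x(1-F(u))\,du,\qquad \varphi(y)=\mathbb P\{\psi(\xi)<y\}.$$

The function $\psi$ is strictly increasing up to the right endpoint $x_F$ of the support. Thus $\varphi$ is continuous and $F=\varphi\circ\psi$. It is the inverse of the total time on test transform.

**Lemma 3** ([12])**.** $F$ is DHR if and only if $\varphi$ is concave on $[0,\infty)$. It is exponential if and only if $\varphi$ is linear on $[0,\mathbb E\xi)$.

*Proof:* Since $dF=H'\,d\psi$, we have $\varphi(y)=\int_0^yH'(\psi^{-1}(v))\,dv$ for $y<\mathbb E\xi$, and $\varphi=1$ beyond. So $\varphi$ is concave exactly when $H$ is concave on $[0,x_F)$, and it is linear on $[0,\mathbb E\xi)$ exactly when $H$ is linear. Concavity forces $x_F=\infty$, because $H$ tends to infinity at $x_F$. ∎

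## IV. Performance Evaluation

### A. Stability of Queues

Fix the positions and rates. The indicator $\sigma_i$ depends on the state only through the set of other non-empty queues, and it is nonincreasing in that set. Hence (2) preserves the coordinatewise order of states.

Start the network empty at time $-m$ and let $m\to\infty$. The queue lengths increase to limits in $\{0,1,\dots,\infty\}$. The indicators $\sigma_i$ converge to those of the limit, because cells contain finitely many users, the interference increases to its limit, and the SIR inequality is weak. The limit is therefore the smallest solution of (2) on all of $\mathbb Z$. We call it the *stationary regime*.

This regime is a shift-equivariant function of the i.i.d. slot variables, so it is ergodic. The invariant event $\{Q_i=\infty\}$ has probability zero if queue $i$ is stable, and probability one otherwise.

Let $T_i$ be the throughput of user $i$, that is, its departure probability in the stationary regime. From the empty start, the departure probability in slot $t$ tends to $T_i$. Therefore $\mathbb EQ_i(t)/t\to\xi_i-T_i$. Since $Q_i(t)/t$ is bounded, and tends to zero in probability for a stable queue,

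$$T_i\le\xi_i,\quad\text{with equality if queue $i$ is stable.}\tag{4}$$

For a finite set $J$ of users, the *$J$-saturated system* keeps $Q_i=\infty$ for $i\in J$. The construction above applies to it, and (4) holds for its other queues. Let $s_i^J$ be the stationary mean of $\sigma_i$ in that system, and put $s_i=s_i^{\{i\}}$. These numbers do not depend on the rates of the users in $J$.

**Theorem 1.** *In the interacting network, almost surely, all queues of a finite set $J$ are unstable if and only if $\xi_i>s_i^J$ for every $i\in J$. In that case $T_i=s_i^J$ for $i\in J$. In particular $T_i=\min\{\xi_i,s_i\}$, and the throughput $T$ of the typical user satisfies*

$$1-\mathbf P_{\rm us}=\mathbb E\,H(T).\tag{5}$$

*If the rates are exponential with mean $\xi_0$, then*

$$\mathbf P_{\rm us}=1-\mathbb ET/\xi_0.\tag{6}$$

*For such rates, given the positions, the rates outside $J$, and that all queues of $J$ are unstable, the backlog growth rates $\xi_i-T_i$, $i\in J$, are i.i.d. exponential with mean $\xi_0$.*

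*Proof:* Suppose that all queues of $J$ are unstable. The stationary regime then solves the saturated recursion, so it dominates the saturated regime by minimality. Monotonicity gives the reverse inequality. Thus $s_i^J=T_i\le\xi_i$ on $J$, and $\xi_i=s_i^J$ has probability zero.

Conversely, suppose that $\xi_i>s_i^J$ on $J$. Let $\sigma_i^m(t)$ be the service indicator at time $t$ in the saturated system started at time $t-m$ with all other queues empty. Its mean decreases to $s_i^J$ as $m\to\infty$. Fix $m$ such that this mean is below $\xi_i$ for all $i\in J$.

By the ergodic theorem, there is an integer $L$ for which the following event $\mathcal E$ has positive probability: for every $i\in J$, the sums

$$\sum_{t=m}^{u}\big(A_i(t)-\sigma_i^m(t)\big),\qquad u\ge m,$$

are all at least $-L$ and tend to infinity. The event $\mathcal E$ depends only on slots $t\ge0$.

In the stationary regime, let $\mathcal E'$ be the event that $Q_i(0)\ge L+m+1$ for all $i\in J$. It depends only on slots $t<0$, and it also has positive probability. To see this, pick a user $k$ in a cell that contains no user of $J$. It suffices that, in each of the last $L+m+2$ slots, user $k$ and all users of $J$ receive a packet, and the fading lets the BS of $k$ block every user of $J$.

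On $\mathcal E\cap\mathcal E'$, the queues of $J$ have length at least $L+1$ up to time $m$. If they are non-empty throughout $[t-m,t]$, monotonicity gives $\sigma_i(t)\le\sigma_i^m(t)$. By induction they never empty, and they tend to infinity. A finite stationary sequence cannot do so with positive probability. Hence all queues of $J$ are unstable.

Finally, $H(\xi_i)$ is a unit exponential variable independent of $s_i$. Therefore

$$\mathbb E\big[H(\min\{\xi_i,s_i\})\mid s_i\big]=1-e^{-H(s_i)}=\mathbb P\{\xi_i<s_i\mid s_i\}.\tag{7}$$

This gives (5) and (6). The last assertion follows from the memoryless property. ∎

The threshold statement also holds in a cell with constant success probability $c<1$. The proof is the same, with channel failures replacing the blocking user.

### B. Service Rate

Consider a cell with users $1,\dots,N$. For $\mathbf p\in(0,1]^N$, let $w_i(\mathbf p)$ be the unique root of

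$$w+\sum_{k\ne i}\min\{\xi_k/p_k,\,w\}=1.\tag{8}$$

**Lemma 4.** Suppose that, in the stationary regime with user $i$ saturated, the success probability of each user $k$ of the cell, given the queue lengths, lies in $[p_k^-,p_k^+]$. Then

$$p_i^-w_i(\mathbf p^-)\le s_i\le p_i^+w_i(\mathbf p^+).$$

*Proof:* Let $v_k$ be the probability that user $k$ is scheduled. Queue $i$ is never empty. So $\sum_kv_k=1$ and $v_k\le v_i$, with equality for unstable $k$. The throughput of $k$ lies in $[p_k^-v_k,p_k^+v_k]$. By (4), for $k\neq i$,

$$\min\{\xi_k/p_k^+,v_i\}\le v_k\le\min\{\xi_k/p_k^-,v_i\}.$$

Summing and comparing with (8) gives $w_i(\mathbf p^-)\le v_i\le w_i(\mathbf p^+)$. Since $s_i\in[p_i^-v_i,p_i^+v_i]$, the claim follows. ∎

In the cell models we measure rates and throughputs in units of $\varepsilon$, and put $C=c/\varepsilon$. Lemma 4 shows that $s_i$ solves $s+\sum_{k\ne i}\min\{\xi_k,s\}=C$. Define

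$$Z_N(x)=\sum_{k\le N}\min\{\xi_k,x\}.$$

Almost surely, queue $i$ is stable exactly when $Z_N(\xi_i)<C$. Moreover $T_i=\min\{\xi_i,W\}$, where $W$ solves $Z_N(W)=C$ if $Z_N(\infty)>C$, and $W=\infty$ otherwise. The mean number of stable queues among $N$ users is

$$g(N,C)=N\,\mathbb P\{Z_N(\xi_1)<C\},$$

which is nondecreasing in $C$. The law of large numbers, applied conditionally on $\xi_1$, gives

$$g(N,C)/N\to\varphi(y)\quad\text{as }N\to\infty,\ C/N\to y.\tag{9}$$

We write $M_{\rm PPP}(C)$ and $M_{\rm PCP}(C)$ for $\mathbb Eg(N,C)$ in the two cases.

### C. Fixed Interference

**Theorem 2.** *In the cell model with fixed interference, clustering never helps if and only if $F$ is DHR.*

*Proof:* Let $F$ be DHR. Let $\eta$ be the measure on $(0,\infty]$ for which $\eta((x,\infty])$ is the right derivative of $H$ at $x$. Then $H(t)=\int\min\{t,x\}\,\eta(dx)$. The formula for $T_k$ gives

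$$\sum_k\min\{T_k,x\}=Z_N(\min\{W,x\})=\min\{C,Z_N(x)\}.$$

By (7), $g(N,C)=\mathbb E\sum_kH(T_k)$. Hence

$$g(N,C)=\int_{(0,\infty]}\mathbb E\min\{C,Z_N(x)\}\,\eta(dx).\tag{10}$$

Adding one user increases the integrand by $\mathbb E\min\{(C-Z_N(x))^+,\xi_{N+1},x\}$, which is nonincreasing in $N$. So $g$ is concave in $N$.

The function $G(t)=\mathbb Eg({\rm Poisson}(t),C)$ is then concave, because $G''$ is the mean second difference of $g$. Jensen's inequality gives

$$M_{\rm PCP}(C)=\mathbb EG(nK)\le G(\nu)=M_{\rm PPP}(C).$$

Now suppose that $F$ is not DHR. Put $\chi(t)=t\varphi(1/t)$ and $\chi(0)=0$. If $\chi$ were concave on $(0,\infty)$, its perspective $\varphi(y)=y\chi(1/y)$ would be concave, contrary to Lemma 3. So $\chi$ falls strictly below its chord somewhere on an interval $[u,v]\subset(0,\infty)$.

For small $\beta>0$, the function $\chi(t)-{\rm chord}(t)+\beta(t-u)(v-t)$ has a negative minimum on $[u,v]$, attained at an interior point $t_0$. Since also $\chi\ge0$, there are constants $\ell$ and $B$ such that, for all $t\ge0$,

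$$\chi(t)\ge\chi(t_0)+\ell(t-t_0)+\beta(t-t_0)^2-B(t-t_0)^4.$$

For $K\sim{\rm Poisson}(t_0y)$ this yields

$$\mathbb E\chi(K/y)-\chi(t_0)\ge\beta t_0/y-O(y^{-2}).$$

Fix $y$ so large that the left side is positive. Take $C=ny$ and $\nu=nt_0y$, and let $n\to\infty$. Then $N/n$ converges in $L^2$ to $t_0y$ in the PPP case and to $K$ in the PCP case. By (9) and the bound $g\le N$,

$$M_{\rm PCP}(C)/n\to y\,\mathbb E\chi(K/y),\qquad M_{\rm PPP}(C)/n\to y\,\chi(t_0).$$

Thus clustering helps for large $n$, with any $c$ and with $\varepsilon=c/C$. ∎

For exponential rates, (10) reads $g=\mathbb E\min\{C,Z_N(\infty)\}/\xi_0$. Stopping a Poisson process at its $N$th point turns this into

$$g(N,C)=\mathbb E\min\{N,\Lambda\},\qquad\Lambda\sim{\rm Poisson}(C/\xi_0).\tag{11}$$

This function is strictly concave in $N$.

### D. Mean-Field Interference

Clustering leaves more BSs idle, which raises the success probability. For every non-exponential DHR law, this gain can outweigh the loss found in Theorem 2.

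**Theorem 3.** *In the cell model with mean-field interference, clustering never helps if and only if $F$ is exponential. For exponential $F$, clustering strictly increases $\mathbf P_{\rm us}$ for all values of the parameters.*

*Proof:* Let $\tau(C)=\mathbb E\min\{C,Z\}$ be the mean cell throughput. Equation (3) is equivalent to

$$C+\kappa\,\tau(C)=1/\varepsilon,\tag{12}$$

which has a unique positive root. The concavity argument of Theorem 2, with $x=\infty$, gives $\tau_{\rm PCP}(C)\le\tau_{\rm PPP}(C)$ for every $F$ and $C$. So the roots satisfy $C_{\rm PCP}\ge C_{\rm PPP}$.

*Case 1: $F$ is exponential.* Here $M=\tau/\xi_0$, and both inequalities are strict by (11). Equation (12) then gives $\tau_{\rm PCP}(C_{\rm PCP})<\tau_{\rm PPP}(C_{\rm PPP})$. Hence clustering strictly decreases $M$.

*Case 2: $F$ is not DHR.* Take $\nu,n,C$ from the proof of Theorem 2, and take any $\kappa$. Choose $\varepsilon$ so that $C_{\rm PPP}=C$. Then

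$$M_{\rm PCP}(C_{\rm PCP})\ge M_{\rm PCP}(C)>M_{\rm PPP}(C).$$

*Case 3: $F$ is DHR but not exponential.* By Lemma 3, we can choose $C$ so that the concave function $\varphi$ is not affine on $[0,\psi(C)]$. Take $\nu=1$. In the PPP case, the typical user shares its cell with a Poisson(1) number of other users. Let $s$ be its threshold and put $Y=\psi(s)$. Then

$$M_{\rm PPP}(C)=\mathbb E\varphi(Y),\qquad\tau_{\rm PPP}(C)=\mathbb EY.$$

The support of $Y$ contains $\psi(C)$, because the user can be alone. It also contains $0$, because the cell can be arbitrarily crowded. Jensen's inequality is therefore strict: $\mathbb E\varphi(Y)<\varphi(\mathbb EY)$. Choose $0<y<\mathbb EY$ with $\varphi(y)>M_{\rm PPP}(C)$.

In the PCP case $K\sim{\rm Poisson}(1/n)$, so $\tau_{\rm PCP}(ny)\le ny\,\mathbb P\{K\ge1\}\le y$. By (9),

$$M_{\rm PCP}(ny)\ge\mathbb P\{K=1\}\,\mathbb Eg({\rm Poisson}(n),ny)\to\varphi(y)\quad(n\to\infty).$$

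Fix $n$ with $M_{\rm PCP}(ny)>M_{\rm PPP}(C)$. Take $\kappa$ so large that $ny+\kappa y<C+\kappa\,\mathbb EY$, and let $1/\varepsilon$ equal the right side. By (12), $C_{\rm PPP}=C$ and $C_{\rm PCP}>ny$. Hence clustering helps. ∎

**Remark 1.** For exponential rates, the PPP and PCP curves never cross in either cell model. The expression in [1, Theorem 2], whose curves do cross, differs from the fraction of unstable queues in two ways. It weights a cell with $k$ users by $\mathbb P\{N=k\}$ instead of $k\,\mathbb P\{N=k\}/\nu$. It also compares $\xi_i$ with $c/k$, which omits the slots released by stable queues.

### E. The Interacting Network

We return to the static network, where success probabilities depend on positions and on the other queues. In this subsection we assume

$$F(x)=ax+\tfrac12bx^2+O(x^3)\quad(x\downarrow0),\qquad a>0,\tag{13}$$

and put $\rho=-b/a^2$. Uniform rates on an interval starting at zero have $\rho=0$. Exponential rates have $\rho=1$. Define

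$$m_j=\frac1S\int_Vp(x)^j\,dx,\qquad\gamma=\frac{\mathbb E[m_1^2/S]}{\mathbb E[m_2/S]}.$$

The number $\gamma$ depends only on $\theta$ and $\alpha$. It lies strictly between $0$ and $1$, since $p$ is positive, continuous and nonconstant on $V$.

**Theorem 4.** *Assume (13), and fix any $\theta>0$ and $\alpha>2$. In the interacting network, let $\Delta=\mathbf P_{\rm us}^{\rm PCP}-\mathbf P_{\rm us}^{\rm PPP}$ at equal $\lambda_u$.*

*(a) Wide clusters. Let $\rho\ne\gamma$. If $\lambda_c$ is large enough, then $\mu$ is large enough given $\lambda_c$, and then $r_c$ is large enough given both, $\Delta$ has the sign of $\rho-\gamma$.*

*(b) Narrow clusters. Let $\rho\ne1$. If $n$ is large enough, then $\lambda_p$ is large enough given $n$, and then $r_c$ is small enough given both, $\Delta$ has the sign of $\rho-1$.*

*In particular, clustering helps for uniform rates in both regimes, and it strictly hurts for exponential rates in regime (a).*

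We need two lemmas. For $\mathbf p\in(0,1]^N$, let $\bar p$ and $\overline{p^2}$ be the averages of the $p_k$ and of the $p_k^2$. Set

$$\Gamma(\mathbf p)=a\bar p+\frac{a^2\bar p^{\,2}+b\,\overline{p^2}}{2N},$$

with $\Gamma=0$ for an empty cell.

**Lemma 5.** Uniformly in $N\ge1$ and $\mathbf p\in(0,1]^N$,

$$\sum_i\mathbb EF\big(p_iw_i(\mathbf p)\big)=\Gamma(\mathbf p)+O(N^{-2}).$$

*Proof:* Fix $i$. Put $u=Nw_i(\mathbf p)\in[1,N]$ and $I(v)=\sum_{k\ne i}(v-\xi_k/p_k)^+$. Equation (8) says that $u=1+I(u/N)$.

Let $U$ count the $k\ne i$ with $\xi_k/p_k<2/N$. It is a sum of independent indicators with bounded total mean. Hence $\mathbb Ee^U=O(1)$ and $\mathbb P\{U>N/4\}=O(e^{-N/4})$.

On $\{U\le N/4\}$, the left side of (8) is at least $3/2$ at $w=2/N$, so $u<2$. On that event,

$$u-1\le\frac{2U}N,\qquad0\le u-1-I(1/N)\le\frac{U(u-1)}N\le\frac{2U^2}{N^2}.$$

Moreover,

$$\mathbb EI(1/N)=\sum_{k\ne i}\int_0^{1/N}F(p_kx)\,dx=\frac{a\bar p}{2N}+O(N^{-2}).$$

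It follows that

$$\mathbb Eu=1+\frac{a\bar p}{2N}+O(N^{-2}),\qquad\mathbb Eu^2=1+O(N^{-1}),\qquad\mathbb Eu^3=O(1).$$

Since $F$ is bounded, the remainder bound in (13) holds for all $x\ge0$. Apply it at $x=p_iu/N$, take expectations, and sum over $i$. ∎

**Lemma 6.** Let the typical cell have $N$ users, at $x_1,\dots,x_N$, with total rate $Z$. Put $\mathbf p=(p(x_k))_{k\le N}$. For PPP or PCP users,

$$|M-\mathbb E\Gamma(\mathbf p)|\le B_0\big(\mathbb EN^{-2}+\mathbb P\{Z\le1\}^{3/4}\big),\tag{14}$$

where $B_0$ depends only on $F$, $\theta$ and $\alpha$.

*Proof:* Call a BS *light* if its total arrival rate is at most one. By (4), every other BS has an unstable queue, so it is always active in the stationary regime. Lemma 4 therefore applies with $\mathbf p^-=\mathbf p$, and with $\mathbf p^+$ computed from (1) after removing the light interferers.

Neither vector depends on the rates in the typical cell. By Theorem 1 and Lemma 5, $M$ lies between $\mathbb E\Gamma(\mathbf p^-)$ and $\mathbb E\Gamma(\mathbf p^+)$, up to $O(\mathbb EN^{-2})$. The function $\Gamma$ is Lipschitz in the maximum norm, uniformly in $N$. It remains to bound $\mathbb E\max_k(p_k^+-p_k^-)$.

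Let $R_y$ be the largest distance from the BS $y$ to a point of its cell. Every $x$ in that cell satisfies $|x-z|\ge|y-z|/2$ for any other BS $z$. Hence

$$\max_k(p_k^+-p_k^-)\le\sum_{z\ne0\text{ light}}\omega(0,z),\qquad\omega(y,z)=\min\Big\{1,\theta\Big(\frac{2R_y}{|y-z|}\Big)^\alpha\Big\}.$$

By mass transport [16], the mean weight sent by the typical BS equals the mean weight it receives. With Hölder's inequality, the mean of the sum above is

$$\mathbb E\Big[\mathbf 1\{Z\le1\}\sum_{y\ne0}\omega(y,0)\Big]\le\mathbb P\{Z\le1\}^{3/4}\,\Big\|\sum_{y\ne0}\omega(y,0)\Big\|_4.$$

We check that the norm is finite. The weight $\omega(y,0)$ is at most a constant times $(1+R_y)^\alpha(1+|y|)^{-\alpha}$. Deleting the BS at the origin can only increase $R_y$, and it leaves a stationary PPP.

If each of six $60^\circ$ sectors around $y$ contains another BS within distance $r$, then $R_y\le r$. So the Palm tail of $R_y$ is at most $6e^{-\pi r^2/6}$. By the Mecke formula and the Cauchy–Schwarz inequality, the sum of $(1+R_y)^\alpha$ over the BSs in a unit square is in $L^4$. Minkowski's inequality over unit squares finishes the proof, since $\alpha>2$. ∎

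*Proof of Theorem 4:* We first evaluate the terms of (14) when the users form groups as in Lemma 2, each group sitting at one point of a homogeneous PPP. Given the BSs and the group sizes, the group positions are independent and uniform in $V$. For $N\ge1$, the conditional mean of $\Gamma$ is therefore

$$am_1+\frac{a^2m_1^2+bm_2}{2N}+\frac{a^2(m_2-m_1^2)}{2N^3}\sum_jn_j^2.$$

Apply Lemma 2 with $\nu=\lambda_uS$. Since $\mathbb ES^{-2}<\infty$, dominated convergence gives, as $\lambda_u\to\infty$,

$$\mathbb E\Gamma=G_0+\frac{G_1}{\lambda_u}+\frac{DG_2+o(1)}{\lambda_u^2},\qquad\mathbb EN^{-2}=\frac{\mathbb ES^{-2}+o(1)}{\lambda_u^2},\tag{15}$$

where

$$G_0=a\,\mathbb Em_1,\qquad G_1=\frac{a^2}2(\gamma-\rho)\,\mathbb E\frac{m_2}S,\qquad G_2=\frac{a^2}2(1-\rho)\,\mathbb E\frac{m_2}{S^2}.$$

Given $S$, the total rate $Z$ is compound Poisson. So for some $\beta'>0$ independent of $\lambda_u$, Lemma 1 gives

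$$\mathbb P\{Z\le1\}\le e\,\mathbb Ee^{-Z}=e\,\mathbb Ee^{-\beta'\lambda_uS}=O(\lambda_u^{-3}).\tag{16}$$

The last term of (14) is thus $o(\lambda_u^{-2})$. Groups of size one give

$$M_{\rm PPP}=G_0+G_1/\lambda_u+O(\lambda_u^{-2}).\tag{17}$$

*(a)* Let $r_c\to\infty$ with $\lambda_c$ and $\mu$ fixed. The probability that the boundary of some cluster meets $V$ tends to zero. The users in $V$ therefore converge in total variation to a PPP of random intensity $\lambda_cK$, where $K\sim{\rm Poisson}(\mu)$ is independent of the BSs.

The quantities $\mathbb E\Gamma$, $\mathbb EN^{-2}$ and $\mathbb P\{Z\le1\}$ are means of bounded functions of these users. They converge to the corresponding mixtures over $K$. Average (15) and (16), with $D=1$, over $K$. By Lemma 2, as $\mu\to\infty$,

$$\mathbb EK^{-1}=\mu^{-1}+(1+o(1))\mu^{-2},\qquad\mathbb EK^{-k}\sim\mu^{-k},$$

while $\mathbb P\{K=0\}=e^{-\mu}$. Combining this with (14) and (17) gives, for fixed $\lambda_c\ge1$ and $\mu\to\infty$,

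$$\limsup_{r_c\to\infty}\big|\lambda_u^2(M_{\rm PCP}-M_{\rm PPP})-\lambda_cG_1\big|\le B_1+o(1),$$

where $B_1$ does not depend on $\lambda_c$. Since $\Delta=-(M_{\rm PCP}-M_{\rm PPP})/\lambda_u$, the claim follows once $\lambda_c|G_1|>B_1$.

*(b)* Let $r_c\to0$ with $n$ and $\lambda_p$ fixed, by shrinking each cluster towards its parent. Almost surely no parent lies on $\partial V$, and $p$ is continuous on $V$. The same three quantities converge to those for groups of size ${\rm Poisson}(n)$, for which $D=n+1$. By (14)–(17), for fixed $n$ and $\lambda_p\to\infty$,

$$\limsup_{r_c\to0}\big|\lambda_u^2(M_{\rm PCP}-M_{\rm PPP})-nG_2\big|\le B_2+o(1),$$

where $B_2$ does not depend on $n$. The claim follows once $n|G_2|>B_2$. ∎

**Remark 2.** Equation (17) gives $1-\mathbf P_{\rm us}\sim a\,\mathbb Em_1/\lambda_u$ for PPP users in the interacting network. At high density, exponential rates therefore leave asymptotically twice as many stable queues as uniform rates with the same mean. This proves, in that regime, the ordering of the two distributions observed in [1].

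## V. Numerical Evaluation

Table I shows the mechanism in one cell. The exponential row comes from (11). The uniform row comes from integrating over the order statistics. For $N=3$, the users are stable with probabilities $19/27$, $13/36$ and $1/6$, in increasing order of their rates. The limits follow from Lemma 5.

**Table I.** Mean number $g(N,C)$ of stable queues, with mean rate $C/2$.

| Rate distribution | $N=1$ | $N=2$ | $N=3$ | $N\to\infty$ |
|---|---|---|---|---|
| Exponential | 0.865 | 1.459 | 1.782 | 2 |
| Uniform on $(0,C)$ | 1 | 5/4 | 133/108 | 1 |

With exponential rates, each added user contributes less than the previous one, so uneven cells lose stable queues. With uniform rates, the count overshoots and then falls back to its limit. Moving users from a moderately crowded cell to a very crowded one can then rescue queues in the first cell at almost no cost in the second.

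## VI. Conclusion

Whether clustering can reduce the fraction of unstable queues depends on the distribution of the arrival rates. In the cell models the answer is complete. Clustering never helps exactly for DHR laws under fixed interference, and exactly for exponential laws under mean-field interference.

In the interacting network, the threshold and throughput identities hold at every load. The comparison of the two user processes is proved only in the two high-density regimes of Theorem 4, where the difference is of order $\lambda_u^{-3}$. We have not settled that comparison for moderate densities, for intermediate cluster radii, or for the borderline cases, which include exponential rates with narrow clusters.
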